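\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\pin}{p_{\rm in}}
\newcommand{\pfin}{p_{\rm fin}}

\title{\textbf{The Worst-Case Complexity of Mean-Field Schr\"odinger Bridge with Bounded Interaction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field Schr\"odinger bridge (MFSB) steers a population of interacting diffusions between two prescribed distributions with least control effort. The problem is nonconvex, and the Sinkhorn-type methods proposed for it come with local guarantees. We study the cost of reaching the global optimum when the interaction potential $W$ has finite strength $\kappa=\sigma^{-2}\|\nabla W\|_\infty^2+\|\Delta W\|_\infty$, where $\sigma$ is the noise level. A randomized Sinkhorn recursion finds an $\eps$-optimal controller from $O(\eps^{-13\kappa^2}\log(2/\eps))$ classical bridges, uniformly over the dimension and over marginals with finite entropy and second moment. Our main result is that an exponent of order $\kappa^2$ is unavoidable under the randomized exponential time hypothesis. For each large $\kappa$ we construct one fixed potential in the plane whose optimal cost, for marginals of size $S$, can be computed within $\eps$ in time $O((S/\eps)^{C\kappa^2})$ but, under that hypothesis, not in time $O((S/\eps)^{c\kappa^2})$. If the potential is part of the input, computing the planar optimal cost to inverse-polynomial accuracy is NP-hard.
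\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent\textbf{The problem.} A large population of agents in $\R^d$, coupled through a pair potential $W$ and driven by a common feedback $u$, is described in the mean-field limit by
\[
\mathrm dX_t=\{\sigma u_t(X_t)-(\nabla W*p_t)(X_t)\}\dd t+\sigma\dd B_t,\qquad p_t=\mathrm{Law}(X_t),\quad t\in[0,1].
\]
Here $\sigma>0$ and $B$ is a standard Brownian motion. The \emph{mean-field Schr\"odinger bridge} (MFSB) problem is
\begin{subequations}\label{eq:mfsb}
\begin{gather}
J^\star:=\min_{u,p}\ \frac12\int_0^1\!\!\int_{\R^d}|u_t|^2p_t\dd x\dd t\qquad\text{subject to}\\
\partial_tp_t+\nabla\cdot\big(p_t(\sigma u_t-\nabla W*p_t)\big)=\tfrac{\sigma^2}{2}\Delta p_t,\qquad p_0=\pin,\quad p_1=\pfin.
\end{gather}
\end{subequations}
We work under three assumptions.
\begin{enumerate}[label=\textbf{A\arabic*},nosep]
\item $W\in C^2(\R^d)$ is even, and its Hessian is bounded above.\label{A1}
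\item $\nabla W$ and $\Delta W$ are bounded.\label{A2}
\item $\pin,\pfin$ are densities with finite second moment and finite entropy.\label{A3}
\end{enumerate}
We say that $W$ has \emph{strength at most} $\kappa$ if
\[
\sigma^{-2}\|\nabla W\|_\infty^2+\|\Delta W\|_\infty\le\kappa .
\]
Our question is how much computation is needed to solve \eqref{eq:mfsb} globally, within an additive error $\eps$, when $\kappa$ is not small.

\smallskip
\noindent\textbf{Related works.} For $W=0$, problem \eqref{eq:mfsb} is the classical Schr\"odinger bridge (SB), a convex problem solved by Sinkhorn's recursion \cite{CGP}. Backhoff et al.\ \cite{BCGL} introduced the MFSB and proved existence of solutions. Duality and the particle limit are treated in \cite{HT}. Chen \cite{Chen} gave a locally convergent proximal method for a discretization. Eldesoukey, Chen and Halder \cite{ECH}, whose paper is our starting point, designed a nested Sinkhorn algorithm. They proved its local convergence under boundedness assumptions that include \ref{A2}, together with perturbative smallness conditions. Related recursions appear in \cite{kinetic,token}, and a neural solver in \cite{IKL}. To our knowledge, neither a complexity bound for the global optimum of \eqref{eq:mfsb} at arbitrary strength nor a hardness result for it has been published.

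Among neighboring problems, entropic Gromov--Wasserstein alignment has globally convergent algorithms under a condition on the regularization \cite{RGK}, and several multimarginal transport problems are NP-hard \cite{AB}. We borrow three ideas. Writing a mean-field rate function as an entropy plus a polynomial functional is classical; see \cite{BB}. Guessing a small sample from the optimum and linearizing around it underlies approximation schemes for dense combinatorial problems \cite{AKK}; see \cite{JKR} for related results on dense free energies. Encoding many discrete values in each coordinate of a piecewise linear objective is used in \cite{FGHS}. What our lower bound adds is a way to make such an objective survive the entropy with an interaction of strength only $O(\sqrt k)$ for $k$ coordinates, and to realize it by planar diffusions.

\smallskip
\noindent\textbf{Motivation.} A local convergence theorem leaves open whether its restrictions come from the analysis, the algorithm, or the problem. In applications, $W$ is fixed by the physics of the agents while the marginals change from task to task. One may therefore hope for a global solver whose running time is a fixed polynomial, with $W$ entering only the prefactor. We show that, under a standard complexity hypothesis, the strength of $W$ must enter the exponent.

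\smallskip
\noindent\textbf{Contributions.}
\begin{itemize}[nosep]
\item Under \ref{A1}--\ref{A3}, a Sinkhorn recursion driven by samples of doubling size reaches a global $\eps$-optimum with probability of order at least $\eps^{13\kappa^2}$. The bound is independent of the dimension and the marginals (Sec.~\ref{sec:conv}).
\item In fixed dimension, for a fixed computable potential and histogram marginals, this gives a randomized algorithm for $J^\star$ that is polynomial in the input size and $1/\eps$, with degree $O(1+\kappa^2)$ (Sec.~\ref{sec:time}).
\item Under the randomized exponential time hypothesis, degree $\Omega(\kappa^2)$ is necessary for every algorithm, already for a suitable fixed potential in the plane. With the potential as input, the problem is NP-hard (Sec.~\ref{sec:lower}).
\end{itemize}

\section{Conditions for Optimality}\label{sec:opt}

Let $R$ be the law on $C([0,1];\R^d)$ of $X_0+\sigma B$ with $X_0\sim\pin$. We write $H(\cdot|\cdot)$ for relative entropy, $P(V)$ for $\int V\dd P$, and $\|\cdot\|_1$ for the total variation norm. Let $\Pi$ be the convex set of path laws $P$ with endpoint marginals $\pin,\pfin$ and $H(P|R)<\infty$. By \ref{A3}, joining independent endpoints by Brownian bridges gives an element of $\Pi$.

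Let $K(\omega,\omega',\omega'')$ be the symmetrization, over its three path arguments, of
\[
\int_0^1\Big[\frac1{2\sigma^2}\big\langle\nabla W(\omega_t-\omega'_t),\nabla W(\omega_t-\omega''_t)\big\rangle-\frac12\Delta W(\omega_t-\omega'_t)\Big]\dd t .
\]
Then $|K|\le\kappa/2$. If $P$ has time marginals $p_t$, set
\begin{equation}\label{eq:Phi}
\Phi(P):=P^{\otimes3}(K)=\int_0^1p_t\Big(\frac{|\nabla W*p_t|^2}{2\sigma^2}-\frac{\Delta W*p_t}{2}\Big)\dd t .
\end{equation}
The first proposition collects known facts.

\begin{proposition}\label{prop:path}
Assume \ref{A1}--\ref{A3}. Let $c_W:=(2\sigma^2)^{-1}[\pfin(W*\pfin)-\pin(W*\pin)]$ and
\[
J(P):=H(P|R)+\Phi(P)+c_W .
\]
Then $J^\star=\min_{P\in\Pi}J(P)$. Every $P\in\Pi$ induces a feasible pair $(u,p)$ in \eqref{eq:mfsb} with effort at most $J(P)$.
\end{proposition}

\begin{proof}
Under $P\in\Pi$ we have $\mathrm dX_t=\alpha_t\dd t+\sigma\dd B_t$ with $H(P|R)=(2\sigma^2)^{-1}\E\int|\alpha_t|^2\dd t$ \cite{Leo}. The control that produces $P$ is $a_t=\sigma^{-1}(\alpha_t+(\nabla W*p_t)(X_t))$. By \cite[Prop.~1.1, Lemma~1.1, Thm.~1.2]{BCGL}, the minimum of $\frac12\E\int|a_t|^2\dd t$ over $P$ is attained and equals $J^\star$. The feedback $u_t(x)=\E[a_t\mid X_t=x]$ is feasible with the same $p_t$, and by Jensen's inequality its effort is no larger.

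For an independent copy $X'$ of $X$, It\^o's formula for $W(X_t-X_t')$ gives
\[
2\sigma^2c_W=2\,\E\!\int_0^1\langle\alpha_t,(\nabla W*p_t)(X_t)\rangle\dd t+\sigma^2\!\int_0^1p_t(\Delta W*p_t)\dd t .
\]
Expanding the square now shows $\frac12\E\int|a_t|^2\dd t=J(P)$.
\end{proof}

For a bounded measurable path functional $V$, let $\mathcal F_V(P):=H(P|R)+P(V)$. Apply Csisz\'ar's projection theorem \cite[Thms.~2.1, 2.2]{Csi} with reference measure proportional to $e^{-V}R$. It states that $\mathcal F_V$ has a unique minimizer $Q_V$ on $\Pi$, and that
\begin{equation}\label{eq:pyth}
\mathcal F_V(P)\ge\mathcal F_V(Q_V)+H(P|Q_V)\qquad\text{for all }P\in\Pi .
\end{equation}

\begin{proposition}\label{prop:fix}
For bounded $V,V'$,
\begin{align}
H(Q_{V'}|Q_V)+H(Q_V|Q_{V'})&\le(Q_{V'}-Q_V)(V-V'),\label{eq:sym}\\
\|Q_V-Q_{V'}\|_1&\le\|V-V'\|_\infty .\label{eq:lip}
\end{align}
Every minimizer $P^\star$ of $J$ equals $Q_{V^\star}$, where $V^\star(\omega):=3\,(P^\star)^{\otimes2}(K(\omega,\cdot,\cdot))$.
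\end{proposition}

\begin{proof}
Adding \eqref{eq:pyth} for $V$ and for $V'$ gives \eqref{eq:sym}, and Pinsker's inequality then gives \eqref{eq:lip}. For $P\in\Pi$ and $s\in(0,1)$, convexity of the entropy yields
\[
0\le J(P^\star+s(P-P^\star))-J(P^\star)\le s\,[\mathcal F_{V^\star}(P)-\mathcal F_{V^\star}(P^\star)]+O(s^2).
\]
Divide by $s$ and let $s\downarrow0$.
\end{proof}

\section{A Global Algorithm and its Analysis}\label{sec:upper}

\subsection{Sampled Sinkhorn Algorithm}

From $N$ pairs of paths $(\omega^i,\tilde\omega^i)$ we form the field
\begin{equation}\label{eq:field}
V(\omega)=\frac3N\sum_{i=1}^NK(\omega,\omega^i,\tilde\omega^i).
\end{equation}
It has the form $\int_0^1v_t(\omega_t)\dd t$ with $v$ bounded and continuous. Hence $Q_V$ is a classical SB with state cost $v$. It is associated with the linear system
\[
\partial_t\varphi+\tfrac{\sigma^2}2\Delta\varphi=v\varphi,\qquad\partial_t\hat\varphi-\tfrac{\sigma^2}2\Delta\hat\varphi=-v\hat\varphi,\qquad\varphi_0\hat\varphi_0=\pin,\quad\varphi_1\hat\varphi_1=\pfin,
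\]
to which Sinkhorn's recursion applies. We first count these classical bridges, treating their solution, sampling and cost evaluation as exact. Sec.~\ref{sec:time} removes this idealization.

\begin{algorithm}[h]
\caption{Sampled Mean-Field Sinkhorn}\label{alg}
\textbf{Inputs} $\pin,\pfin,W,\sigma,\kappa,\eps$.\qquad\textbf{Output} a path law in $\Pi$.
\begin{enumerate}[nosep]
\item Let $n_\eps\ge0$ be the least integer with $2^{n_\eps}\ge10\kappa^2(1+\kappa)/\eps$.
\item Set $Q^{(0)}\leftarrow Q_0$, the non-interacting bridge ($V=0$).
\item \textbf{for} $j=0,\dots,n_\eps$
\item \quad Draw $2^j$ pairs of paths, all independent with law $Q^{(j)}$.
\item \quad Form $V$ from these pairs by \eqref{eq:field}, and set $Q^{(j+1)}\leftarrow Q_V$.
\item \textbf{end for}; return $Q^{(n_\eps+1)}$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence Analysis}\label{sec:conv}

Fix a global minimizer $P^\star$. We first examine what would happen if the samples came from $P^\star$ itself.

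\begin{lemma}\label{lem:sample}
If the $2N$ paths in \eqref{eq:field} are independent with law $P^\star$, then
\[
\E\,H(P^\star|Q_V)\le\frac{9\kappa^2}{8N},\qquad\E\,[J(Q_V)-J^\star]\le\frac{5\kappa^2(1+\kappa)}N .
\]
\end{lemma}

\begin{proof}
Write $Q=Q_V$, $Y=V-V^\star$, and $\Psi_s=sP^\star(Y)+\log P^\star(e^{-sY})$. For each $\omega$, the variable $Y(\omega)$ is an average of $N$ independent centered terms, each ranging over an interval of length $3\kappa$. Jensen's inequality and Hoeffding's lemma give $\E\Psi_s\le9s^2\kappa^2/(8N)$.

Let $\mathcal D=(P^\star-Q)(Y)$. By \eqref{eq:sym} and the Donsker--Varadhan inequality,
\[
H(P^\star|Q)+H(Q|P^\star)\le\mathcal D,\qquad s\mathcal D\le H(Q|P^\star)+\Psi_s .
\]
Taking $s=1$ gives $H(P^\star|Q)\le\Psi_1$, which proves the first claim. Taking $s=2$ gives $\mathcal D\le\Psi_2$. Next,
\[
J(Q)-J^\star=\big[\mathcal F_V(Q)-\mathcal F_V(P^\star)\big]+\mathcal D+\big[\Phi(Q)-\Phi(P^\star)-(Q-P^\star)(V^\star)\big].
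\]
The first bracket is nonpositive. By Taylor's formula and Pinsker's inequality, the second is at most $\frac32\kappa\|Q-P^\star\|_1^2\le3\kappa H(P^\star|Q)$. Thus $J(Q)-J^\star\le\Psi_2+3\kappa\Psi_1$, and we take expectations.
\end{proof}

The error per sample decays as $1/N$, and the next round draws a number of samples proportional to $N$. So every round can imitate $P^\star$ at a bounded price in relative entropy.

\begin{theorem}\label{thm:upper}
Assume \ref{A1}--\ref{A3}, let $W$ have strength at most $\kappa$, and let $\eps\in(0,1]$. The output $Q$ of Algorithm~\ref{alg} satisfies $J(Q)\le J^\star+\eps$ with probability at least $1/\mathcal N$, where
\[
\mathcal N:=4e^{4\kappa}\big(20(1+\kappa)^3/\eps\big)^{13\kappa^2}.
\]
Consequently, with probability at least $1-\eta$, the best of $\lceil\mathcal N\log(1/\eta)\rceil$ independent runs gives a feasible $\eps$-optimal feedback for \eqref{eq:mfsb}. Each run solves $n_\eps+2$ classical bridges.
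\end{theorem}

\begin{proof}
Let $\mathbb A$ be the joint law of all paths drawn in one run. Let $\mathbb B$ be the law under which these paths are independent with distribution $P^\star$. Under both laws, $Q^{(j)}$ is the same function of the paths of round $j-1$; it is measurable by \eqref{eq:lip}. By \eqref{eq:pyth} and the optimality of $P^\star$,
\[
H(P^\star|Q^{(0)})\le H(P^\star|R)-H(Q^{(0)}|R)\le\Phi(Q^{(0)})-\Phi(P^\star)\le\kappa .
\]
The chain rule and Lemma~\ref{lem:sample} therefore give
\[
H(\mathbb B|\mathbb A)=\sum_{j=0}^{n_\eps}2^{j+1}\,\E_{\mathbb B}H(P^\star|Q^{(j)})\le2\kappa+\tfrac92\kappa^2n_\eps .
\]
Let $\mathcal G$ be the event $J(Q^{(n_\eps+1)})\le J^\star+\eps$. Lemma~\ref{lem:sample} and Markov's inequality show $\mathbb B(\mathcal G)\ge1/2$. By data processing, $\mathbb B(\mathcal G)\log(1/\mathbb A(\mathcal G))\le H(\mathbb B|\mathbb A)+\log2$. Hence $\mathbb A(\mathcal G)\ge\frac14\exp(-4\kappa-9\kappa^2n_\eps)$. Finally, $2^{n_\eps}\le20(1+\kappa)^3/\eps$ and $9/\log2<13$. The feedback is supplied by Proposition~\ref{prop:path}.
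\end{proof}

\subsection{Running Time}\label{sec:time}

From here on $\sigma=1$. A \emph{histogram} is a density that is constant on each of finitely many disjoint axis-parallel cubes and zero elsewhere, with rational data. A pair of histograms has \emph{size} at most $S$ if $S$ bounds its bit length, the coordinates of its supports, and the reciprocal side lengths.

A potential satisfying \ref{A1}--\ref{A2} is \emph{computable with exponent $b$} if $\nabla W,\Delta W$ are Lipschitz and $W,\nabla W,\Delta W$ can be evaluated within $\eta$ at a rational point $z$ of bit length $l$ in time $O((|z|+l+1/\eta)^b)$. To \emph{solve the value problem} for $W$ is to return, given histogram marginals and $\eps\in(0,1]$, a number that is within $\eps$ of $J^\star$ with probability at least $2/3$.

\begin{theorem}\label{thm:time}
Fix a potential on $\R^d$ that has strength at most $\kappa$ and is computable with exponent $b$. Its value problem can be solved in time $O(S^a\eps^{-a(1+\kappa^2)})$, where $a$ depends only on $d$ and $b$. The implied constant may depend on $W$ and $\kappa$.
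\end{theorem}

\begin{proof}
We may round $\kappa$ up to an integer. Run Algorithm~\ref{alg} $\lceil3\mathcal N\rceil$ times with accuracy $\eps/2$. Estimate the cost
\[
J(Q_V)=\min_\Pi\mathcal F_V-Q_V(V)+\Phi(Q_V)+c_W
\]
of each output within $\eps/2$, and return the least estimate. The two middle terms are means of bounded variables and are estimated by sampling. The constant $c_W$ is an integral of a Lipschitz function and is found by quadrature. Altogether $T=O(\eps^{-13\kappa^2-3})$ paths are drawn. Let $\eta$ be a small multiple of $1/T$. Below, ``polynomial'' refers to $S$ and $1/\eta$, with degree depending on $d,b$.

We implement one bridge as follows. The field $V$ is bounded and Lipschitz in the uniform norm on paths, with constants depending only on $W$. The endpoint law of $Q_V$ minimizes $H(\gamma|\pin\otimes\pfin)+\gamma(c)$ over couplings $\gamma$, where
\[
c(x,y)=\tfrac12|x-y|^2-\log\E_R[e^{-V}\mid X_0=x,\,X_1=y].
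\]
This minimum differs from $\min\mathcal F_V$ by an explicit constant. Given its endpoints, a path of $Q_V$ is a Brownian bridge tilted by $e^{-V}$.

The function $c$ is $O(S)$-Lipschitz on the supports. Monte Carlo evaluation on a grid of polynomially many cells therefore gives, with probability $1-\eta$, a cellwise constant $\tilde c$ with $|\tilde c-c|\le\eta$. Replacing $c$ by $\tilde c$ amounts to changing $V$ by at most $\eta$. This changes the minimum by at most $\eta$, and by \eqref{eq:lip} it changes $Q_V$ by at most $\eta$ in total variation. The problem with cost $\tilde c$ is the scaling of a positive matrix whose entries have logarithms $O(S^2)$, and it is solvable within $\eta$ in polynomial time \cite{NR}. Tilted bridges are sampled by rejection, with acceptance probability at least $e^{-3\kappa}$. Throughout, Brownian bridges are replaced by rounded polygonal interpolants on one polynomially fine time grid, and time integrals by Riemann sums.

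In polynomial time we thus obtain $\min\mathcal F_V$ within $O(\eta)$, and paths that can be coupled to lie within $\eta$ of exact samples, each with failure probability $O(\eta)$. Suppose the paths of one round are within $\eta$ of those of the exact algorithm. Then the two fields differ by $O(\eta)$, and by \eqref{eq:lip} so do the two bridges. Hence each path of the next round can again be coupled within $\eta$ of its exact counterpart, except with probability $O(\eta)$. A union bound over the $T$ paths completes the proof.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

The reduction passes through a finite-dimensional problem. A \emph{ring program} consists of
\begin{itemize}[nosep]
\item a finite index set $\mathcal I$ split into two classes $\mathcal A$ and $\mathcal B$, and a number $\beta\ge1$;
\item weights $w_i>0$ with $\sum_iw_i\le1/2$;
\item couplings $\Gamma_{ij}=\Gamma_{ji}\in[-1,1]$, which vanish when $i,j$ are in the same class;
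\item a box $\Theta=\prod_i[\theta_i^-,\theta_i^+]\subset[-\frac12,\frac12]^{\mathcal I}$.
\end{itemize}
The task is to minimize over $\Theta$ the function
\begin{equation}\label{eq:ring}
E(\theta):=\sum_{i\in\mathcal I}w_i\Big[I(\theta_i)+\frac\beta2g_i^2\Big]+\beta\sum_{i\in\mathcal A}w_i\theta_ig_i,\qquad g_i:=\sum_j\Gamma_{ij}w_j\theta_j,
\end{equation}
where $I(s)=\frac12[(1+s)\log(1+s)+(1-s)\log(1-s)]=\frac12s^2+O(s^4)$.

Sec.~\ref{sec:encode} encodes about $k$ discrete variables in a ring program with $\beta=O(\sqrt k)$. Sec.~\ref{sec:realize} realizes any ring program as a planar MFSB of strength $O(\beta)$.

\subsection{Encoding Constraints in a Ring Program}\label{sec:encode}

A \emph{$(k,n)$-system} has $k-1$ variables with values in $\{0,\dots,n-1\}$ and, for each $i<j$, a set $C_{ij}$ of allowed pairs of values. It is satisfiable if some assignment uses only allowed pairs.

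\begin{lemma}\label{lem:encode}
There is an absolute integer $C_0$ with the following property. Let $k\ge4$ be a power of $4$ and let $n\ge k$. From a $(k,n)$-system one can construct, in time $O(n^{C_0})$, a number $\eps_0\in[n^{-C_0},1]$ and a rational ring program of bit length at most $n^{C_0}$ with $\beta\le17\sqrt k$, such that
\[
\min_\Theta E\le\eps_0\ \text{ if the system is satisfiable},\qquad\min_\Theta E\ge6\eps_0\ \text{ otherwise}.
\]
Only the box $\Theta$ depends on the sets $C_{ij}$.
\end{lemma}

\begin{proof}
We write $O^*(t)$ for a quantity bounded in absolute value by $t$ times an absolute power of $n$.

\emph{Step 1: a piecewise quadratic objective.} Let $x\in\mathcal X:=[0,1]^{k-1}\times\{1\}$. For $i<j<k$, define linear forms with values in $[0,n^2-1]$, and finite sets attached to them:
\begin{align*}
\ell_i(x)&=(n-1)x_i,&T_{\ell_i}&=\{0,\dots,n-1\}\cup\{-1,n^2\},\\
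\ell_{ij}(x)&=\ell_i(x)+n\ell_j(x),&T_{\ell_{ij}}&=\{a+nb:(a,b)\in C_{ij}\}\cup\{-1,n^2\}.
\end{align*}
Let $f(x)=\sum_\ell\operatorname{dist}(\ell(x),T_\ell)^2$, summed over all these forms. A satisfying assignment gives $\min f=0$. Conversely, suppose $f(x)<(n+2)^{-2}$. Then each $\ell_i(x)$ is within $1/(n+2)$ of some $a_i\in\{0,\dots,n-1\}$. The integer $a_i+na_j$ is at distance less than $1$ from $T_{\ell_{ij}}$, so $(a_i,a_j)\in C_{ij}$. Thus $\min f\ge(n+2)^{-2}$ for an unsatisfiable system.

For $T=\{t_0<\dots<t_r\}$ one checks, by comparing slopes and the values for $s\le t_0$, that
\[
\operatorname{dist}(s,T)^2=s^2-(t_0+t_r)s+\frac{t_0^2+t_r^2}2-\sum_{l=1}^r(t_l-t_{l-1})\Big|s-\frac{t_l+t_{l-1}}2\Big| .
\]
All our sets have $t_0=-1$ and $t_r=n^2$. Homogenizing with $x_k=1$, we get
\begin{equation}\label{eq:f}
f(x)=\langle x,Fx\rangle-\sum_qc_q|\langle v_q,x\rangle| .
\end{equation}
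Here $q=(\ell,s)$ runs over all forms $\ell$ and all $s\in\frac12\mathbb Z\cap[-1,n^2]$, and $\langle v_q,x\rangle=(\ell(x)-sx_k)/n^2$. The entries of $v_q$ lie in $[-1,1]$, the symmetric matrix $F$ is $O^*(1)$, and $0\le c_q\le2n^4$. Only the $c_q$ depend on the constraints.

\emph{Step 2: the program.} Let $U$ be the orthogonal $k\times k$ Sylvester--Hadamard matrix, with entries $\pm k^{-1/2}$. Let $1/\zeta$ be a large absolute power of $n$, and put
\[
w=\frac1{8k},\qquad\lambda=\frac1{16\sqrt k},\qquad\beta=\frac1{\lambda(1-\lambda)},\qquad\tau=\delta=\zeta^2 .
\]
Define a symmetric matrix $Z=O^*(1)$ and a matrix $G$ by
\begin{equation}\label{eq:Z}
w\beta\lambda(1-2\lambda)Z=\frac{\beta w^2}2\sum_qv_qv_q^\top-\frac{w\zeta}\lambda F,\qquad G=-\lambda U(\mathrm{Id}+\tau Z).
\end{equation}
The program has three groups of indices.
\begin{itemize}[nosep]
\item Class $\mathcal B$ has $k$ indices of weight $w$, with variables $\delta x$, $x\in\mathcal X$.
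\item Class $\mathcal A$ has $k$ indices of weight $w$, with variables $\delta y$, $y\in[-k,k]^k$. Their matrix of couplings to $\mathcal B$ is $G/w$.
\item Class $\mathcal A$ also has, for each $q$, an index of weight $\tau$ with variable $\delta z_q$, $|z_q|\le\zeta c_q$. Its vector of couplings to $\mathcal B$ is $v_q$.
\end{itemize}
The entries of $G/w$ are $\pm\frac12+O^*(\tau)$, so for small $\zeta$ this is a ring program.

\emph{Step 3: its value.} Substituting in \eqref{eq:ring},
\begin{align*}
\delta^{-2}E={}&w\Big[\tfrac12|x|^2+\tfrac12|y|^2+\beta\langle y,Gx\rangle+\tfrac\beta2|Gx|^2+\tfrac\beta2\big|G^\top y+\tau\textstyle\sum_qz_qv_q\big|^2\Big]\\
&+\tau\sum_q\Big[\tfrac12z_q^2+\beta wz_q\langle v_q,x\rangle+\tfrac12\beta w^2\langle v_q,x\rangle^2\Big]+O^*(\delta^2).
\end{align*}
Collect powers of $\tau$ to write this as $E_0+\tau E_1+O^*(\tau^2+\delta^2)$. Since $1+\beta\lambda^2=\beta\lambda=1/(1-\lambda)$,
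\[
E_0=\frac w{2(1-\lambda)}\,|y-Ux|^2 .
\]
So the interaction cancels the quadratic part of the entropy on the whole subspace $y=Ux$. On that subspace, by \eqref{eq:Z},
\begin{align*}
E_1(x,Ux,z)&=-w\beta\lambda(1-2\lambda)\langle x,Zx\rangle+\sum_q\Big[\tfrac12z_q^2+w\beta(1-\lambda)z_q\langle v_q,x\rangle+\tfrac12\beta w^2\langle v_q,x\rangle^2\Big]\\
&=\frac w\lambda\Big[\zeta\langle x,Fx\rangle+\sum_qz_q\langle v_q,x\rangle\Big]+O^*(\zeta^2).
\end{align*}
By \eqref{eq:f}, its minimum over $z$ is $(w\zeta/\lambda)f(x)+O^*(\zeta^2)$.

The point $y=Ux$ is feasible, and $E_1$ is $O^*(1)$-Lipschitz in $y$ on the box. Completing the square shows that any other $y$ lowers $E_0+\tau E_1$ by at most $O^*(\tau^2)$. Since $\delta^2\tau\zeta=\zeta^7$ and $w/\lambda=2/\sqrt k$,
\[
\min_\Theta E=\zeta^7\Big[\frac2{\sqrt k}\min_{\mathcal X}f+O^*(\zeta)\Big].
\]
Choose $\zeta$ so that the error in the bracket is at most $n^{-4}$. For $n\ge k\ge4$ we have $2k^{-1/2}(n+2)^{-2}\ge7n^{-4}$. The lemma follows with $\eps_0=\zeta^7n^{-4}$.
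\end{proof}

\subsection{Realizing a Ring Program as a Planar Bridge}\label{sec:realize}

Each variable $\theta_i$ becomes a circulation around a long cycle of equally cheap transport routes. Almost all routes of the cycle are heavy; they supply the entropy $I(\theta_i)$ and feel the interaction. Two routes are light. Their entropy is negligible, but their flows must be nonnegative, and this enforces the box constraint.

\begin{lemma}\label{lem:realize}
There are absolute integers $C_1,C_2\ge2$ with the following property. Take a rational ring program and an integer $M\ge2$ that bounds $\beta$, $|\mathcal I|$ and the bit length. In time $O(M^{C_2})$ one can construct an even piecewise polynomial $W\in C^3(\R^2)$, histogram marginals of size at most $M^{C_2}$, and a rational $c_*$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $W$ does not depend on $\Theta$ and has compact support in $\mathcal O_M:=\{M<|z|<M^{C_2}\}$. It satisfies $|\nabla W|^2\le C_1\beta$, and its partial derivatives of orders two and three are bounded by $1$.
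\item Let $\widetilde W$ be any even $C^3$ potential that obeys the same derivative bounds, vanishes on the unit ball, and equals $W$ on $\mathcal O_M$. The optimal cost \eqref{eq:mfsb} for $\widetilde W$ satisfies $|J^\star-c_*-\min_\Theta E|\le1/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $m,D_1,D_2,\Lambda,L,1/\rho$ are chosen in this order, each a sufficiently high absolute power of $M$. Implied constants are absolute. Adjoin to class $\mathcal B$ an \emph{anchor} index $0$, with weight $w_0=1-\sum_{i\in\mathcal I}w_i\ge1/2$ and $\theta_0^\pm=0$.

\emph{Step 1: the rings.} For each index $i$, let $u_i=w_i/m$. Its ring has the sources and targets
\[
x_l=(l^2,l)\quad(0\le l\le m),\qquad y_l=(-1,2l+1)\quad(0\le l<m),\qquad y_*=(1,-m).
\]
The points $x_0$, $x_m$ and $y_*$ have masses $u_i(1+\theta_i^+)/2$, $u_i(1-\theta_i^-)/2$ and $u_i(\theta_i^+-\theta_i^-)/2$. All other points have mass $u_i$. Sources and targets then have the same total mass, which exceeds $w_i$ by at most $u_i/2$. We lower $u_0$ so that the mass of all rings together is one. This changes the anchor's mass by at most $1/m$.

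Up to a function of the source plus a function of the target, both $O(m^4)$, the cost $\frac12|x-y|^2$ equals
\[
s(x_j,y_l)=(j-l)(j-l-1),\qquad s(x_j,y_*)=j(m-j).
\]
This is a nonnegative integer. It vanishes exactly on the following \emph{routes}: the heavy routes $(x_l,y_l)$ of sign $+1$, the heavy routes $(x_{l+1},y_l)$ of sign $-1$, and the light routes $(x_0,y_*)$, $(x_m,y_*)$.

Translate the rings vertically by $0,D_1,2D_1,\dots$, and then dilate class $\mathcal A$ by the factor $D_2$. Let $D$ bound all coordinates at this stage. Finally, move the sources of class $\mathcal A$ by $(\Lambda,0)$ and its targets by $(2\Lambda,0)$. Call the resulting source and target distributions $\mu$ and $\nu$. We claim that
\begin{equation}\label{eq:slack}
\tfrac12|x-y|^2=\phi(x)+\psi(y)+s(x,y),\qquad s=0\text{ on routes},\quad s\ge1\text{ elsewhere},
\end{equation}
for explicit $\phi,\psi$. The vertical translations preserve costs inside a ring and make costs between rings much larger than $m^4$. The dilation multiplies all terms in class $\mathcal A$ by $D_2^2$. The last move is absorbed by adding $-\Lambda x^{(1)}$ to $\phi$ and $\Lambda y^{(1)}+\Lambda^2/2$ to $\psi$ on class $\mathcal A$, where $x^{(1)},y^{(1)}$ are the first coordinates before the move. Between the two classes, $s\ge\Lambda^2/2-O(\Lambda D)\ge1$. This proves \eqref{eq:slack}.

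The densities $\pin,\pfin$ spread the masses of $\mu,\nu$ uniformly over squares of side $\rho$ centered at the points $Lx$, $Ly$.

\emph{Step 2: the potential.} A route $(x,y)$ is at $(1-t)x+ty$ at time $t$; call the second coordinate its height. Before placement, the heavy routes of signs $+1$ and $-1$ into $y_l$ have heights $(1+t)l+t$ and $(1+t)l+1$. Consecutive gaps are therefore $1-t$ and $2t$. For heavy routes $r$ of class $\mathcal A$ and $r'$ of class $\mathcal B$, let $\xi_{rr'}(t)$ be the height of $r$ minus that of $r'$, after placement. It is affine in $t$ with coefficients $O(D)$. Since $D_1\gg m$ and $D_2\gg MD_1$:
\begin{enumerate}[label=(\alph*),nosep]
\item at each $t\in[0,1]$, an interval of length $1/2$ contains the heights of at most two heavy routes of a given class;
\item at each $t\in[\frac14,\frac34]$, the numbers $\xi_{rr'}(t)$ for distinct pairs $(r,r')$ are at least $1/4$ apart.
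\end{enumerate}

Fix rational $C^3$ splines $h\not\equiv0$ supported in $[\frac14,\frac34]$ and $\chi$ supported in $[-\frac18,\frac18]$, with $\chi(v)=v$ for $|v|\le\frac1{16}$. Choose a rational $A>0$ with $|A^2\int h^2-\beta|\le1/m$. If $r$ lies in ring $i$ and $r'$ in ring $j$, set
\[
f_{rr'}=\operatorname{sgn}(r)\operatorname{sgn}(r')\,\Gamma_{ij}\quad(j\ne0),\qquad f_{rr'}=1/w_0\quad(j=0).
\]
Define $W(z)=W_+(z)+W_+(-z)$, where
\begin{equation}\label{eq:W}
W_+(Lz)=AL\,h(t_z)\sum_{r,r'}f_{rr'}\,\chi\big(z_2-\xi_{rr'}(t_z)\big),\qquad t_z:=z_1/\Lambda-1 .
\end{equation}
The horizontal distance between the two classes thus serves as a clock. By (b), at most one summand contributes at each point. Hence $|\nabla W|=O(A)=O(\sqrt\beta)$, and the derivatives of orders two and three are $O(A/L)$. On the support of $W$ we have $\frac54L\Lambda\le|z_1|\le\frac74L\Lambda$ and $z_2=O(LD)$. Taking $M^{C_2}>3L\Lambda$ proves (i).

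For the rest of the proof, $J$ and $\Phi$ refer to $\widetilde W$. Two points in the support of the same marginal differ by a vector that lies either in the unit ball or in $\mathcal O_M\setminus\operatorname{supp}W$. So $c_{\widetilde W}=0$.

\emph{Step 3: an optimal law follows the routes.} For $\theta\in\Theta$, let $\gamma^\theta$ be the following coupling of $\mu$ and $\nu$. In ring $i$, it puts $u_i(1\pm\theta_i)/2$ on each heavy route of sign $\pm1$, and it puts $u_i(\theta_i^+-\theta_i)/2$ and $u_i(\theta_i-\theta_i^-)/2$ on the light routes from $x_0$ and $x_m$. Let $P^\theta\in\Pi$ choose two squares according to $\gamma^\theta$, choose independent uniform endpoints in them, and join these by a Brownian bridge.

For any $P\in\Pi$, let $\gamma$ be the coupling of $\mu,\nu$ that it induces on the squares. Let $b_t=X_t-(1-t)X_0-tX_1$. Let $H_b$ be the mean relative entropy of the conditional law of $b$, given the endpoints, with respect to the standard Brownian bridge. The chain rule, Jensen's inequality on each pair of squares, and \eqref{eq:slack} give
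\begin{equation}\label{eq:H}
H(P|R)\ge c_1+\sum\gamma\log\gamma+L^2\gamma(s)+H_b-O(L\Lambda\rho),
\end{equation}
where $c_1=\log(2\pi)-4\log\rho-\int\pin\log\pin+L^2(\mu(\phi)+\nu(\psi))$. For $P^\theta$ we have $\gamma(s)=H_b=0$, and \eqref{eq:H} is an equality up to $O(L\Lambda\rho)$. We take $\rho$ so that $L\Lambda\rho\le1/m$.

Now let $P$ be a minimizer of $J$ and compare it with any $P^\theta$. Since $|\Phi|=O(M)$ and $|\sum\gamma\log\gamma|=O(\log M)$, we get $L^2\gamma(s)+H_b=O(M)$. Hence the mass $\eta$ that $\gamma$ puts outside the routes is $O(M/L^2)$. Under the Brownian bridge, $\sup_t|b_t|^2$ has a finite exponential moment. The Donsker--Varadhan and Markov inequalities therefore give
\begin{equation}\label{eq:tube}
P\big(\sup_t|b_t|>L/100\big)=O(M/L^2).
\end{equation}

Next, $\gamma$ is close to some $\gamma^\theta$. In ring $i$, write $\alpha_l=\gamma(x_l,y_l)$ and $\alpha_l'=\gamma(x_{l+1},y_l)$. The marginal constraints give $\alpha_l+\alpha_l'=u_i+O(\eta)$ and $\alpha_{l-1}'+\alpha_l=u_i+O(\eta)$. So $\alpha_l=\alpha_0+O(m\eta)$ and $\alpha'_l=u_i-\alpha_0+O(m\eta)$. The masses of $x_0$ and $x_m$ force
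\[
\alpha_0\le u_i(1+\theta_i^+)/2,\qquad\alpha'_{m-1}\le u_i(1-\theta_i^-)/2 .
\]
Thus $\alpha_0=u_i(1+\theta_i)/2+O(m\eta)$ for some $\theta_i\in[\theta_i^-,\theta_i^+]$. The constraints at $x_0,x_m$ then determine the light flows up to $O(m\eta)$. Altogether,
\begin{equation}\label{eq:close}
\|\gamma-\gamma^\theta\|_1=O(M^2m^2/L^2).
\end{equation}
The laws $P^\theta$ also satisfy \eqref{eq:tube} and \eqref{eq:close}. The next two steps apply to any $P\in\Pi$ with these two properties.

\emph{Step 4: the entropy.} The function $v\log v$ is H\"older continuous of order $1/2$ on $[0,1]$, and there are $O(M^2m^2)$ source--target pairs. For large $L$, replacing $\gamma$ by $\gamma^\theta$ therefore changes $\sum\gamma\log\gamma$ by $O(1/m)$. There are $O(M)$ light routes, each with flow at most $1/m$. Summing over the heavy routes gives
\begin{equation}\label{eq:ent}
\sum\gamma\log\gamma=c_2+\sum_{i\in\mathcal I}w_iI(\theta_i)+O\Big(\frac{M\log m}m\Big),\qquad c_2=\sum_{i\in\mathcal I\cup\{0\}}mu_i\log\frac{u_i}2 .
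\end{equation}

\emph{Step 5: the interaction.} Call a path \emph{good} if its endpoints lie in the squares of a heavy route and $\sup_t|b_t|\le L/100$. Then $X_t/L$ stays within $1/50$ of that route. The other paths have total probability $O(1/m)$.

Let $X,X'$ be good paths on routes $r,r'$ of classes $\mathcal A,\mathcal B$, and put $z=(X_t-X'_t)/L$. Then $Lz\in\mathcal O_M$, $t_z=t+O(D/\Lambda)$, and
\[
|z_2-\xi_{rr'}(t_z)|\le\tfrac1{25}+O(D^2/\Lambda)<\tfrac1{16}.
\]
By (b), only the summand $(r,r')$ of \eqref{eq:W} can contribute near this point, and there $\chi$ is the identity. With $\mathbf e=(0,1)$,
\[
\nabla\widetilde W(X_t-X'_t)=Ah(t)f_{rr'}\,\mathbf e+O(AD/\Lambda),\qquad\Delta\widetilde W(X_t-X'_t)=O(A/L).
\]
If instead $X,X'$ are good paths of the same class, then $|X_t-X'_t|=O(LD)$. So $\widetilde W$ vanishes near $X_t-X'_t$ unless $|X_t-X'_t|\le M$. Given $X$ and $t$, this exception has probability at most $2/m$, by (a) and because every route carries mass at most $1/m$.

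Under $\gamma^\theta$, the signed mass of the heavy routes of ring $j\ne0$ is $w_j\theta_j$. Let $w_{\mathcal A}=\sum_{i\in\mathcal A}w_i$. Averaging over $X'$ and using \eqref{eq:close}, we find for a good path $X$ on a route $r$ of ring $i$ that
\[
(\nabla\widetilde W*p_t)(X_t)=O(A/m)+Ah(t)\,\mathbf e\cdot
\begin{cases}
1+\operatorname{sgn}(r)g_i,&i\in\mathcal A,\\
-\operatorname{sgn}(r)g_i,&i\in\mathcal B,\ i\ne0,\\
-w_{\mathcal A}/w_0,&i=0,
\end{cases}
\]
and $(\Delta\widetilde W*p_t)(X_t)=O(\beta/m)$. Paths that are not good contribute $O(\beta/m)$ to \eqref{eq:Phi}. Since $\frac{1+\theta}2(1+g)^2+\frac{1-\theta}2(1-g)^2=1+2\theta g+g^2$,
\begin{equation}\label{eq:int}
\Phi(P)=c_3+\frac\beta2\sum_{i\in\mathcal I}w_ig_i^2+\beta\sum_{i\in\mathcal A}w_i\theta_ig_i+O(\beta/m),\qquad c_3=\frac\beta2\Big(w_{\mathcal A}+\frac{w_{\mathcal A}^2}{w_0}\Big).
\end{equation}

Apply \eqref{eq:H}, \eqref{eq:ent} and \eqref{eq:int} to a minimizer of $J$ for a lower bound. Apply them to $P^\theta$, with $\theta$ minimizing $E$, for an upper bound. Together they give
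\[
J^\star=c_1+c_2+c_3+\min_\Theta E+O(M\log m/m).
\]
For large $m$ this proves (ii), with $c_*$ a rational approximation of the explicit number $c_1+c_2+c_3$. Every object constructed has size polynomial in $M$.
\end{proof}

\subsection{The Optimal Exponent}

The \emph{randomized exponential time hypothesis} (rETH) states that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$. By the sparsification lemma and the linear-size reductions of \cite{IPZ}, it implies the same statement for 3-colorability of $N$-vertex graphs, with some constant $s_0>0$.

\begin{theorem}\label{thm:main}
Let $d=2$ and $\sigma=1$. There is an absolute constant $C$ and, for each $\kappa\ge C$, a computable potential $W_\kappa$ of strength at most $\kappa$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item The value problem for $W_\kappa$ can be solved in time $O((S/\eps)^{C\kappa^2})$.
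\item Under rETH there are $c,\kappa_0>0$ such that, for every fixed $\kappa\ge\kappa_0$, no randomized algorithm solves the value problem for $W_\kappa$ in time $O((S/\eps)^{c\kappa^2})$.
\end{enumerate}
The implied constants may depend on $\kappa$. Moreover, if a piecewise polynomial potential is part of the input, computing $J^\star$ within $\eps$ is NP-hard, even with $S$, $1/\eps$ and the strength bounded by a polynomial in the input length.
\end{theorem}

\begin{proof}
Put $C_3=17C_1+1$. For $\kappa\ge2C_3$, let $k\ge4$ be the largest power of $4$ with $C_3\sqrt k\le\kappa$, so that $k\ge\kappa^2/(4C_3^2)$. Define
\[
n_0=k,\qquad n_{j+1}=n_j^{C_2},\qquad M_j=n_j^{C_0}.
\]
Apply Lemma~\ref{lem:encode} to $(k,n_j)$-systems and then Lemma~\ref{lem:realize} with $M=M_j$. The constraints enter only through $\Theta$, so the resulting potential $W^{(j)}$ depends only on $k$ and $j$. Since $M_{j+1}=M_j^{C_2}$, the annuli $\mathcal O_{M_j}$ are disjoint. Set
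\[
W_\kappa:=\sum_{j\ge0}W^{(j)}.
\]
This potential has strength at most $17C_1\sqrt k+2\le\kappa$, and it qualifies as $\widetilde W$ in Lemma~\ref{lem:realize}(ii) for every $j$. To evaluate it at $z$ one constructs at most one summand, and that summand has $M_j<|z|$. Hence $W_\kappa$ is computable with an absolute exponent, and (i) follows from Theorem~\ref{thm:time}.

For (ii), take a graph on $N$ vertices, with $N$ large compared with $k$. Split its vertices into $k-1$ groups of size at most $N'=\lceil N/(k-1)\rceil$. Let $j$ be least with $n_j\ge3^{N'}$, so that $n_j\le3^{C_2N'}$. Form a $(k,n_j)$-system with one variable per group, whose values include codes for the colorings of that group. Allow a pair of values when both are codes and they color the union of the two groups properly. The system is satisfiable exactly when the graph is 3-colorable.

The two lemmas produce marginals for $W_\kappa$, and $1/M_j\le\eps_0$. An estimate of $J^\star$ within $\eps=\eps_0$ is therefore at most $c_*+3\eps_0$ if the graph is 3-colorable, and at least $c_*+4\eps_0$ if it is not. Both $S/\eps$ and the time of the reduction are $O(2^{C_4N/k})$, with $C_4$ absolute. An algorithm with running time $O((S/\eps)^a)$ would thus decide 3-colorability in time $O(2^{C_4(a+1)N/k})$. Under rETH this forces
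\[
a+1\ge\frac{s_0k}{C_4}\ge\frac{s_0}{4C_3^2C_4}\,\kappa^2,
\]
which proves (ii).

For the last claim, let $k\ge4$ be the least power of $4$ exceeding $N$, take $n=k$, and put at most one vertex in each group. The two lemmas with $M=n^{C_0}$ and $\widetilde W=W$ then give a deterministic reduction from 3-colorability in which all parameters are polynomial in $N$.
\end{proof}

The two appearances of $\kappa^2$ have complementary explanations. In Theorem~\ref{thm:upper}, $\kappa^2$ bounds the variance of a sampled field, so each halving of the error costs $O(\kappa^2)$ in relative entropy. In Lemma~\ref{lem:encode}, a Hadamard coupling of strength $O(\sqrt k)$ removes the convexity of the entropy in $k$ directions at once, and the endpoint constraints hide a combinatorial search in those directions. Under rETH, Theorem~\ref{thm:main} therefore excludes any global solver, of Sinkhorn type or otherwise, whose running time is a fixed polynomial in $S/\eps$ times a constant depending on $W$.

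These are worst-case statements. The potentials $W_\kappa$ are built for the purpose, the constants $c$ and $C$ do not match, and the number of restarts in Theorem~\ref{thm:upper} is impractical for large $\kappa$. The lower bound does not cover $d=1$ or particular physical kernels, such as the regularized power laws simulated in \cite{ECH}.

\begin{thebibliography}{99}\small
\bibitem{ECH} A.~Eldesoukey, Y.~Chen, and A.~Halder, ``A generalized Sinkhorn algorithm for mean-field Schr\"odinger bridge,'' arXiv:2604.06531, 2026.
\bibitem{CGP} Y.~Chen, T.~Georgiou, and M.~Pavon, ``Entropic and displacement interpolation: a computational approach using the Hilbert metric,'' \emph{SIAM J. Appl. Math.}, vol.~76, 2016.
\bibitem{BCGL} J.~Backhoff, G.~Conforti, I.~Gentil, and C.~L\'eonard, ``The mean field Schr\"odinger problem: ergodic behavior, entropy estimates and functional inequalities,'' \emph{Probab. Theory Related Fields}, vol.~178, 2020; arXiv:1905.02393.
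\bibitem{HT} C.~Hern\'andez and L.~Tangpi, ``Optimal transportation under McKean--Vlasov dynamics,'' arXiv:2610.17626, 2026.
\bibitem{Chen} Y.~Chen, ``Density control of interacting agent systems,'' \emph{IEEE Trans. Automat. Control}, vol.~69, 2024.
\bibitem{kinetic} A.~Eldesoukey, M.~Z. Haider, I.~Napolitano, Y.~Chen, and A.~Halder, ``Schr\"odinger bridges over kinetic swarming models,'' arXiv:2608.25281, 2026.
\bibitem{token} M.~Z. Haider, A.~Eldesoukey, A.~Halder, and Y.~Chen, ``Mean-field token steering,'' arXiv:2611.19163, 2026.
\bibitem{IKL} D.~Inoue, D.~Kalise, and M.~Lauri\`ere, ``Nonlocal mean field Schr\"odinger bridge with learned interactions,'' arXiv:2606.04265, 2026.
\bibitem{RGK} G.~Rioux, Z.~Goldfeld, and K.~Kato, ``Entropic Gromov--Wasserstein distances: stability and algorithms,'' arXiv:2306.00182, 2023.
\bibitem{AB} J.~Altschuler and E.~Boix-Adser\`a, ``Hardness results for multimarginal optimal transport problems,'' \emph{Discrete Optim.}, vol.~42, 2021.
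\bibitem{BB} G.~Ben Arous and M.~Brunaud, ``M\'ethode de Laplace: \'etude variationnelle des fluctuations de diffusions de type `champ moyen','' \emph{Stochastics Stochastics Rep.}, vol.~31, 1990.
\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. System Sci.}, vol.~58, 1999.
\bibitem{JKR} V.~Jain, F.~Koehler, and A.~Risteski, ``Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective,'' in \emph{Proc. STOC}, 2019.
\bibitem{FGHS} V.~Froese, M.~Grillo, C.~Hertrich, and M.~Stargalla, ``Parameterized hardness of zonotope containment and neural network verification,'' arXiv:2509.22849.
\bibitem{Leo} C.~L\'eonard, ``Girsanov theory under a finite entropy condition,'' in \emph{S\'eminaire de Probabilit\'es XLIV}, Springer, 2012.
\bibitem{Csi} I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, 1975.
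\bibitem{NR} A.~Nemirovski and U.~Rothblum, ``On complexity of matrix scaling,'' \emph{Linear Algebra Appl.}, vols.~302--303, 1999.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. System Sci.}, vol.~63, 2001.
\end{thebibliography}

\end{document}
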